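\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ENF}{\mathcal{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\oZ}{\overline{Z}}

\title{A Lower Bound for Island Particle Filters\\ that Control the Effective Number of Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Augmented Island Resampling Particle Filter (AIRPF) runs $m$ filters of $M$ particles each and copies whole filters when the effective number of filters (ENF) falls below a threshold. We study the growth rate, per observation, of the relative second moment of its marginal likelihood estimate. We consider models whose look-ahead functions have a bounded ratio, for which a bootstrap filter with $mM$ particles has rate $O(1/(mM))$. For every threshold, once the ratio bound and $m$ exceed constants depending on the threshold, the worst-case rate of AIRPF is shown to be of order $1/(m+M)$, up to a factor $\log(m+M)$. The lower bound comes from a finite-state change point model with periodic data and change probability of order $1/M$. It holds for all doubly stochastic, independently sampled filter interactions that are triggered by the ENF and restore it. With a smaller change probability, the construction gives data records on which, as $M\to\infty$, the acceptance rate of particle independent Metropolis--Hastings tends to zero with AIRPF, but to one both with independent filters and with a single large filter. Testing the ENF only once in $M$ iterations reduces the rate to $O(\log(m)/(mM))$ on the whole model class.
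\end{abstract}

\section{Introduction}

Particle Markov chain Monte Carlo (PMCMC) \cite{ADH} replaces an intractable marginal likelihood by an unbiased sequential Monte Carlo (SMC) estimate. The chain moves well only if this estimate is accurate. The method is practical because, under suitable conditions, a Bootstrap Particle Filter (BPF) keeps the relative variance bounded with a number of particles proportional to the length of the data record \cite{CDG}.

Island particle filters \cite{VDDM} divide $N=mM$ particles between $m$ processors and resample entire filters. The Augmented Island Resampling Particle Filter (AIRPF) \cite{HWC} does so in $\log_2(m)$ pairwise stages. Heine \cite{H} proposed it for PMCMC, with a stage executed only if the effective number of filters (ENF) is below a threshold $\tau$. This follows the $\alpha$SMC theory of \cite{WLH}, in which any adaptive, doubly stochastic interaction between individual particles that controls the effective sample size gives the same order of variance as a BPF. We determine, up to a logarithm, how much of this guarantee survives when filters take the place of particles.

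\subsection{Contributions}

For the BPF and for $\alpha$SMC, the relative second moment of the likelihood estimate grows at rate $O(1/N)$ per observation. This needs no bound on the mixing time of the model, only a bound on the ratio of its look-ahead functions (Assumption \ref{ass} below). The likelihood bound for AIRPF in \cite[Theorem 2.2]{H} is stated under strong mixing, but the argument given for it uses the model only through this ratio. It therefore suggests that AIRPF uses all $mM$ particles under the weaker condition too.

Our first contribution, Theorem \ref{thm:lower}, shows that it does not. For each $\tau$, all sufficiently large $m$ and all $M$, we construct a model with ratio bound depending only on $\tau$ in which the rate is at least $c/(m+M)$. The signal kernel has the change point form used in \cite[Section 4.2]{H}. The result covers every ENF-triggered choice of doubly stochastic interaction matrices, so a different pairing of the filters cannot help. When $m/\log m$ is a large multiple of $M$, it covers every such scheme that keeps the ENF above $\tau$ with $\log_2(m)$ stages per iteration, triggered or not. It also shows that one step of the argument in \cite{H} cannot be repaired with an absolute constant (Remark \ref{rem:source}).

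Our second contribution, Theorem \ref{thm:upper}, shows that the example is extremal up to a factor $\log(m+M)$. The same theorem shows that the rate $O(\log(m)/N)$ is recovered if the ENF is tested only every $M$ iterations. Thirdly, Corollary \ref{cor:pmcmc} gives data records on which AIRPF fails within PMCMC, although both independent BPFs (IBPF) and a single BPF with $N$ particles succeed.

The closest earlier result that we know of is due to Verg\'e et al.\ \cite[Theorem 5]{VDDM}. They showed that resampling islands at every iteration adds a term to the asymptotic variance, in which each local sampling error is counted again at later iterations. They observed that interaction can thus increase the mean squared error, and proposed an ENF trigger as a remedy. Del Moral et al.\ \cite{DMOV} proved a central limit theorem for the triggered algorithm. These results concern a fixed model and horizon, and give variances of order $1/(mM)$. Our bounds are non-asymptotic, and show that in the worst case the triggered algorithm loses a factor $\min(m,M)$.

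The restrictions of our lower bound should be kept in mind. The mixing time of the example is at least of order $M$, and its data record is chosen rather than simulated from the model. We do not optimise constants, and we do not close the logarithmic gap.

\subsection{Formal problem statement}

Consider a hidden Markov model on $\X$ with initial law $\pi_0$ and signal kernels $K_t$. A fixed observation record gives bounded, positive likelihood functions $g_t$. Let
\[
Q_t(x,\mathrm{d}x')=g_{t-1}(x)K_t(x,\mathrm{d}x'),\qquad Q_{t,n}=Q_{t+1}\cdots Q_n,\qquad Q_{n,n}=\mathrm{Id}.
\]
The marginal likelihood and the prediction filter are $Z_n=\pi_0Q_{0,n}(1)$ and $\pi_n=\pi_0Q_{0,n}/Z_n$. We call $Q_{t,n}(1)$ a look-ahead function.

\begin{assumption}\label{ass}
For a given $\kappa\in[1,\infty)$, we have $Q_{t,n}(1)(x)\le\kappa\,Q_{t,n}(1)(y)$ for all $0\le t\le n$ and $x,y\in\X$.
\end{assumption}

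The strong mixing condition of \cite{H,WLH} is
\begin{equation}\label{eq:mix}
g_t(x)\le\delta g_t(y),\qquad K_t(x,\cdot)\le\epsilon K_t(y,\cdot),\qquad\forall\,t,x,y.
\end{equation}
It implies Assumption \ref{ass} with $\kappa=\delta\epsilon$ \cite[eq.~(39)]{WLH}, but $\kappa$ can be much smaller than $\delta\epsilon$. For an estimate $Z_n^N$ we write $\oZ_n=Z_n^N/Z_n$. Our problem is to find the order of
\begin{equation}\label{eq:rate}
\Upsilon_{\kappa,\tau}(m,M)=\sup\ \sup_{n\ge1}\frac1n\log\E\big[\oZ_n^2\big],
\end{equation}
where the estimate is that of AIRPF with threshold $\tau$, and the first supremum is over all models and data records satisfying Assumption \ref{ass}.

\subsection{Organisation}

Section \ref{sec:main} defines the algorithms, constructs the example, and proves the lower and upper bounds. Section \ref{sec:compare} compares AIRPF with IBPF and BPF on the example and draws the consequence for PMCMC.

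\section{Island particle filters with ENF control}\label{sec:main}

Filter $k\in\{1,\ldots,m\}$ has a weight $W^k$, initially $1$, and $M$ particles with empirical measure $\eta^k$. Averages over filters are written $\av{z}=m^{-1}\sum_kz^k$, and the ENF is $\ENF(W)=\av{W}^2/\av{W^2}$. Iteration $t\ge0$ has two parts.
\begin{enumerate}
\item \emph{Local move.} Independently in each filter, the particles move according to $K_t$, or are drawn from $\pi_0$ if $t=0$. The weight is multiplied by the mean of $g_t$ over these particles. The particles are then resampled multinomially, with probabilities proportional to $g_t$.
\item \emph{Interaction.} There are $R$ stages. In each stage a doubly stochastic $m\times m$ matrix $\alpha$ is chosen as a function of the past. The weights become $W'=\alpha W$. Independently for each $k$, filter $k$ becomes a copy of filter $l$ with probability $\alpha^{kl}W^l/W'^k$. The stage is said to be \emph{executed} if $\alpha\ne\mathbf{I}_m$.
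\end{enumerate}
A subscript $t$ refers to the end of iteration $t$, and $\F_t$ is the history up to that point. We write $\E_t$ and $\Var_t$ for the conditional mean and variance given $\F_t$. The likelihood estimate is $Z^N_{t+1}=\av{W_t}$.

A way of choosing the matrices is called a \emph{rule}. For $\tau\in(0,1]$, a rule is \emph{$\tau$-controlled} if $\ENF(W_t)\ge\tau$ for all $t$. It is \emph{$\tau$-triggered} if, in addition, it executes no stage in an iteration whose local move leaves the ENF at least $\tau$.

AIRPF \cite[Algorithm 1]{H} has $m=2^S$ and $R=S$. Its stage $s$ uses
\[
A_s=\mathbf{I}_{2^{S-s}}\otimes\tfrac12\begin{pmatrix}1&1\\1&1\end{pmatrix}\otimes\mathbf{I}_{2^{s-1}}
\]
if the current ENF is below $\tau$, and the identity otherwise. Since $A_S\cdots A_1$ makes all weights equal, AIRPF is $\tau$-triggered. The case $M=R=1$ of the general algorithm is $\alpha$SMC with doubly stochastic matrices. The case $R=0$ is IBPF, and $m=1$ gives a BPF.

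\subsection{Local moves and single stages}

Suppose that a local move with kernel $K$ and likelihood $g$ takes a filter from $(W,\eta)$ to $(\tilde W,\tilde\eta)$. Let $\eta^*$ be its empirical measure just before resampling, and let $\hat\eta(f)=\eta^*(gf)/\eta^*(g)$. Conditioning on $\eta^*$ gives, for bounded $f$,
\begin{align}
\E[\tilde W\tilde\eta(f)]&=W\eta(K(gf)),\label{eq:localmean}\\
\Var[\tilde W\tilde\eta(f)]&=\frac{W^2}{M}\Big(\int\Var_{K(x,\cdot)}(gf)\,\eta(\mathrm{d}x)+\E\big[\eta^*(g)^2\Var_{\hat\eta}(f)\big]\Big).\label{eq:localvar}
\end{align}
We shall use the increasing, concave and $1$-Lipschitz function $\psi(z)=z/(1+z)$ on $[0,\infty)$. Since $\psi''\ge-2$,
\begin{equation}\label{eq:psi}
\E\psi(X)\ge\psi(\E X)-\Var X\qquad\text{for bounded }X\ge0.
\end{equation}

\begin{lemma}\label{lem:stage}
Let $\beta$ be a bounded function of the contents of a filter, that is, of its particles and of any label copied with them. Let $\beta^k$ and $\beta'^k$ be its values at filter $k$ before and after a stage. Then $\av{W'}=\av W$ and $\av{W'^2}\le\av{W^2}$. Conditionally on the past,
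\begin{gather}
\E[W'^k\beta'^k]=\sum_l\alpha^{kl}W^l\beta^l,\qquad\E\av{W'\beta'}=\av{W\beta},\label{eq:stagemean}\\
\cV(\beta):=\Var\av{W'\beta'}=\frac1{2m^2}\sum_{k,l,l'}\alpha^{kl}\alpha^{kl'}W^lW^{l'}(\beta^l-\beta^{l'})^2\le\frac{\|\beta\|_\infty^2\av{W^2}}m.\label{eq:stagevar}
\end{gather}
If $\beta\ge0$, then also
\begin{equation}\label{eq:stagepsi}
\E\av{\psi(W'\beta')}\ge\av{\psi(W\beta)}-m\cV(\beta).
\end{equation}
\end{lemma}

\begin{proof}
The claims on the weights and \eqref{eq:stagemean} follow from double stochasticity and Jensen's inequality. By independence, $\cV(\beta)=m^{-2}\sum_k(W'^k)^2\Var(\beta'^k)$. Writing each variance as half the mean squared difference of two independent copies gives the identity in \eqref{eq:stagevar}. Bounding it by $\|\beta\|_\infty^2$ gives the inequality. Finally, by \eqref{eq:psi} and concavity,
\[
\E\psi(W'^k\beta'^k)\ge\sum_l\alpha^{kl}\psi(W^l\beta^l)-\Var(W'^k\beta'^k),
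\]
and \eqref{eq:stagepsi} follows by averaging over $k$.
\end{proof}

\subsection{A change point model}\label{sec:model}

Fix $\tau\in(0,1]$ and $d=\lceil600/\tau\rceil$. Let $\lambda\in(0,1/(2d^2)]$ be a constant, to be chosen in terms of $\tau$. Given $m$, $M$ and $0<p\le\lambda/M$, put
\[
L=\lceil1/(\lambda p)\rceil,\qquad a=\min(m,M),\qquad T=L+da+1.
\]
Let $\mu$ be the uniform law on $\X=\{0,\ldots,d-1\}$. The signal is time-homogeneous, with
\[
\pi_0=\mu,\qquad K(x,\cdot)=(1-p)\delta_x+p\mu.
\]
Define $T$-periodic functions $h_t:\X\to[1,d^2]$, $t\in\mathbb{Z}$, by
\[
h_t(x)=\begin{cases}1,&0\le t<L\ \text{ or }\ t=T-1,\\[1mm]
\big(1+[(x-t+L)\bmod d]\big)^2,&L\le t<L+da.\end{cases}
\]
The operator $K$ has the inverse $K^{-1}h=(h-p\mu(h))/(1-p)$. We set
\begin{equation}\label{eq:harm}
g_t=\frac{K^{-1}h_{t-1}}{h_t},\qquad\text{so that}\qquad K(g_th_t)=h_{t-1}.
\end{equation}
This is the harmonicity relation familiar from twisted particle filters \cite{WL}, used here to design the model. Each period has a \emph{silent phase} of $L$ iterations with $g_t=1$, then $a$ \emph{cycles} of $d$ iterations, and one closing iteration.

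Since $pd^2\le1/2$, we have $1/2\le g_th_t\le2d^2$, and so $1/(2d^2)\le g_t\le2d^2$. The sequence $(g_t)$ contains finitely many distinct functions $g^{(1)},\ldots,g^{(J)}$. Let state $x$ emit symbol $i$ with probability $g^{(i)}(x)/(2d^2J)$, and one further symbol with the remaining probability. A periodic data record then has likelihoods $g_t$ up to a constant factor, which affects neither the ENF nor $\oZ_n$.

For $t<n$, replacing $g_{n-1}$ by $g_{n-1}h_{n-1}$ in $Q_{t,n}(1)$ gives $g_th_t$, by \eqref{eq:harm}. Hence
\[
g_th_t/d^2\le Q_{t,n}(1)\le g_th_t,\qquad Z_{jT}=\mu(g_0h_0)=1\quad(j\ge1).
\]
Thus Assumption \ref{ass} holds with $\kappa=4d^4$, whatever the values of $m$, $M$ and $p$. Condition \eqref{eq:mix} holds as well, with $\delta=4d^4$ and $\epsilon=d/p$.

The idea of the construction is the following. In the silent phase, internal resampling leaves most filters with nearly all their particles in one state. In each cycle, the data favour the $d$ states in turn, and these advantages cancel. To keep the ENF above $\tau$, the rule must copy each favoured state onto a fraction of the filters of order $\tau$. There is no room for all $d$ states, so filters must be overwritten in every cycle. Each cycle then adds variance of order $1/m$, however large $M$ is.

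\subsection{Lower bound}

\begin{theorem}\label{thm:lower}
For every $\tau\in(0,1]$ there exist $\lambda,c,c'>0$, depending only on $\tau$, with the following property. Let $m\ge1/\lambda$, $M\ge1$ and $0<p\le\lambda/M$, and consider the model of Section \ref{sec:model}. Suppose that the rule is either
\begin{itemize}
\item[(a)] $\tau$-triggered, with any number $R$ of stages, or
\item[(b)] $\tau$-controlled, with $L(R+2)\le\lambda m$.
\end{itemize}
Then, for all $j\ge1$ and $n=jT$,
\begin{equation}\label{eq:lower}
\E\big[\oZ_n^{1/2}\big]\le\exp(-cja/m),\qquad\E\big[\oZ_n^2\big]\ge\exp(2cja/m).
\end{equation}
If $p=\lambda/M$, then $cja/m\ge c'n/(m+M)$.
\end{theorem}

\begin{proof}
We have $\oZ_{jT}=\av{W_{jT-1}}$, so the first bound follows by applying Proposition \ref{prop:period} below to each of the $j$ periods. By \eqref{eq:localmean}, \eqref{eq:stagemean} and \eqref{eq:harm}, the process $\av{W_t\eta_t(h_t)}$ is a martingale, and hence $\E\oZ_n=1$. H\"older's inequality gives $1\le(\E\oZ_n^{1/2})^{2/3}(\E\oZ_n^2)^{1/3}$, which yields the second bound. If $p=\lambda/M$, then $T\le(\lambda^{-2}+d+2)M$. The last claim follows because $a/(mM)=1/\max(m,M)$.
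\end{proof}

For the rest of this subsection, $C$ denotes constants that depend only on $\tau$, and in particular not on $\lambda$. We consider one period, condition on the history before it, and number its iterations $0,\ldots,T-1$. The first period is included by letting the particles at time $-1$ be independent with law $\mu$. We normalise the weights so that $\av{W_{-1}}=1$. For a $\tau$-controlled rule, $\av{W_{-1}^2}\le1/\tau$.

Put $t_0=L-1$ and $t_1=t_0+da=T-2$. At time $t_0$, give each filter a \emph{label} $\chi$, the most frequent state among its particles, taking the smallest in case of a tie. From then on, labels are unchanged by local moves and are copied with the filters. For a filter in iteration $t\ge t_0$, write
\[
v=\eta(h_t),\qquad r=1-\eta(\{\chi\}),\qquad\beta_x=\one\{\chi=x\}\,\eta(h_t\one_{\X\setminus\{x\}}).
\]
With all quantities evaluated at the end of iteration $t$, define
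\[
U_t^x=\av{Wv\one\{\chi=x\}},\qquad B_t^x=\av{W\beta_x},\qquad\Gamma_t^x=\av{\psi(d\,Wv\one\{\chi=x\})},
\]
and let $U_t=\sum_xU_t^x$ and $B_t=\sum_xB_t^x$. The quantity $\Gamma^x_t$ is a soft count of the fraction of filters occupied by label $x$. We have $U_{t_0}=1$, $U_{T-1}=\av{W_{T-1}}$, and
\begin{equation}\label{eq:basic}
\av{W_t}\le U_t,\qquad\av{W_tr_t}\le B_t\le U_t,\qquad|v-h_t(\chi)|\le d^2r,\qquad\sum_x\Gamma_t^x\le1.
\end{equation}
By \eqref{eq:localmean}, \eqref{eq:stagemean} and \eqref{eq:harm}, $U$ and each $U^x$ are martingales for $t_0\le t\le T-1$. Moreover,
\begin{equation}\label{eq:jump}
U_{t+1}\le d^2\av{W_{t+1}}\le2d^4U_t.
\end{equation}

\begin{proposition}\label{prop:period}
If $\lambda$ is small enough in terms of $\tau$, there is $c>0$, depending only on $\tau$ and $\lambda$, such that $\E[U_{T-1}^{1/2}]\le1-ca/m$ under the hypotheses of Theorem \ref{thm:lower}.
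\end{proposition}

\begin{proof}
Let $\sigma=t_1\wedge\inf\{t\ge t_0:U_t>2\}$. By \eqref{eq:jump}, $U_{t\wedge\sigma}\le4d^4$. Put
\[
V_t=\E\big[\one\{t<\sigma\}\Var_tU_{t+1}\big],\qquad V=\sum_{t=t_0}^{t_1-1}V_t=\E(U_\sigma-1)^2.
\]
On $[0,4d^4]$ we have $\sqrt z\le1+(z-1)/2-(z-1)^2/(64d^6)$. Since $U^{1/2}$ is a supermartingale,
\[
\E[U_{T-1}^{1/2}]\le\E[U_\sigma^{1/2}]\le1-V/(64d^6).
\]
If $V>\lambda$, the claim follows from $a\le m$. We therefore assume that $V\le\lambda$, and show that $V\ge a/(Cm)$.

We first show that the labels remain balanced. Note that $pa\le pM\le\lambda$ and $B_{t_0}=\av{W_{t_0}r_{t_0}}$. By Lemma \ref{lem:silent} and \eqref{eq:drift} of Lemma \ref{lem:step} below,
\begin{equation}\label{eq:Bsmall}
\E B_{t\wedge\sigma}\le3pM+Cpa\le C\lambda,\qquad t_0\le t\le t_1.
\end{equation}
On $\{t<\sigma\}$, \eqref{eq:drift} also gives $(\E_tB^x_{t+1})^2\ge(B_t^x)^2-Cp$. Therefore
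\[
\E\sum_{t=t_0}^{\sigma-1}\Var_tB^x_{t+1}\le\E(B_\sigma^x)^2+Cpa\le4d^4\,\E B_\sigma+Cpa\le C\lambda.
\]
Summing \eqref{eq:varcomp} over $t<\sigma$ now gives $\E(U^x_{t\wedge\sigma}-U^x_{t_0})^2\le C(V+\lambda)\le C\lambda$. Together with Lemma \ref{lem:silent}, this gives $\E|U^x_{t\wedge\sigma}-1/d|\le C\sqrt\lambda$. Also $\P(\sigma<t_1)\le\P(U_\sigma>2)\le V\le\lambda$. By Markov's inequality, for each $t\in\{t_0,\ldots,t_1\}$ the event
\[
\Omega_t=\Big\{\sigma\ge t,\ \ B_t\le\frac1{4d},\ \ \Big|U_t^x-\frac1d\Big|\le\frac1{2d}\ \text{ for all }x\Big\}
\]
has probability at least $1-C\sqrt\lambda$. This is at least $3/4$ if $\lambda$ is small.

Next we use the ENF. Consider the cycle $s+1,\ldots,s+d$, where $s=t_0+id$ and $0\le i<a$. For $x\in\X$ let $t=s+1+x$, so that $h_t(x)=1$. Every filter satisfies $1=\eta(\{\chi\})+r\le v/h_t(\chi)+r$. Hence, on $\Omega_t$,
\[
\av{W_t}\le\sum_y\frac{U_t^y}{h_t(y)}+B_t\le\frac3{2d}\cdot\frac{\pi^2}6+\frac1{4d}\le\frac3d.
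\]
Let $\zeta=d\,W\eta(\{x\})\one\{\chi=x\}$, evaluated at time $t$. On $\Omega_t$, since $\ENF(W_t)\ge\tau$,
\[
\av\zeta=d(U_t^x-B_t^x)\ge\tfrac14,\qquad\av{\zeta^2}\le d^2\av{W_t^2}\le9/\tau.
\]
As $\eta(\{x\})\le v$, the Cauchy--Schwarz inequality gives, on $\Omega_t$,
\[
\Gamma_t^x\ge\av{\psi(\zeta)}\ge\frac{\av\zeta^2}{\av\zeta+\av{\zeta^2}}\ge\frac{1/16}{1/4+9/\tau}\ge\frac\tau{150}.
\]
It follows that $\E\Gamma^x_{(s+1+x)\wedge\sigma}\ge\tau/200\ge3/d$.

Finally, we carry these $d$ bounds to the end of the cycle. By \eqref{eq:territory} and \eqref{eq:Bsmall},
\[
\E\Gamma^x_{(s+d)\wedge\sigma}\ge\frac3d-Cm\sum_{t=s}^{s+d-1}V_t-C\lambda.
\]
Summing over $x$ and using the last inequality in \eqref{eq:basic}, we obtain
\[
1\ge3-Cm\sum_{t=s}^{s+d-1}V_t-C\lambda.
\]
Take $\lambda$ so small that $C\lambda\le1$. Then each of the $a$ cycles contributes at least $1/(Cm)$ to $V$, as required.
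\end{proof}

\begin{lemma}\label{lem:silent}
For every rule and every $m\ge1$, we have $\E\av{W_{t_0}r_{t_0}}\le3pM$. Under the hypotheses of Theorem \ref{thm:lower}, also $\E|U_{t_0}^x-1/d|\le C\sqrt\lambda$ for all $x$.
\end{lemma}

\begin{proof}
In the silent phase, local moves do not change the weights, so $\av W=1$ throughout. We use the usual heterozygosity calculation for the Wright--Fisher model. Let $H=1-\sum_x\eta(\{x\})^2$ be the probability that two particles of a filter, chosen uniformly with replacement, differ. Moving the particles increases its mean by at most $2p$, and resampling multiplies its mean by $1-1/M$. Stages preserve $\E\av{WH}$, by \eqref{eq:stagemean}. Hence, at time $t_0$,
\[
\E\av{WH}\le(1-1/M)^L+2pM\le M/L+2pM\le3pM.
\]
At that time $r\le H$, because $\sum_x\eta(\{x\})^2\le\max_x\eta(\{x\})$. This proves the first claim.

Let $Y=\av{W\eta(\{x\})}-1/d$. Moving the particles multiplies $Y$ by $1-p$ in conditional mean, whereas resampling and stages preserve it in conditional mean. By Lemma \ref{lem:stage}, $\av{W^2}\le1/\tau$ throughout the phase. In case (a), no stage is executed during the phase, so the filters are independent and
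\[
\E Y_{t_0}^2\le(1-p)^{2L}+1/(\tau m).
\]
In case (b), each of the $L(R+2)$ operations has conditional variance at most $1/(\tau m)$, so
\[
\E Y_{t_0}^2\le(1-p)^{2L}+L(R+2)/(\tau m).
\]
Since $(1-p)^L\le e^{-1/\lambda}\le\lambda$, in both cases $\E Y_{t_0}^2\le C\lambda$. The second claim now follows from the first and from $|\one\{\chi=x\}-\eta(\{x\})|\le r$.
\end{proof}

\begin{lemma}\label{lem:step}
For every rule, every $m\ge1$, $x\in\X$ and $t_0\le t\le t_1$,
\begin{equation}\label{eq:drift}
|\E_tB^x_{t+1}-B_t^x|\le2d^2p\,U_t.
\end{equation}
If $t<t_1$, then also
\begin{align}
\Var_tU_{t+1}^x&\le C\Big(\Var_tU_{t+1}+\sum_y\Var_tB^y_{t+1}\Big),\label{eq:varcomp}\\
\E_t\Gamma^x_{t+1}&\ge\Gamma_t^x-Cm\,\Var_tU_{t+1}-C\,\E_tB_{t+1}.\label{eq:territory}
\end{align}
\end{lemma}

\begin{proof}
Let $f=g_{t+1}h_{t+1}$ and $I=\one_{\X\setminus\{x\}}$. Then $Kf=h_t$ and $0\le f\le2d^2$, so
\[
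|K(If)-Ih_t|=p\,|\mu(If)-I\mu(f)|\le2d^2p.
\]
Now \eqref{eq:drift} follows from \eqref{eq:localmean}, \eqref{eq:stagemean} and \eqref{eq:basic}.

Let $t<t_1$ and $h=h_{t+1}$, whose values are distinct integers. A tilde denotes a value just after the local move of iteration $t+1$, computed with $h$. The quantities $U$, $U^x$ and $B^y$ are martingales across the stages. Hence
\begin{equation}\label{eq:split}
\Var_tU_{t+1}=\Var_t\tilde U+\sum_{\text{stages}}\E_t\cV(v),
\end{equation}
and likewise for $U^x$ and $B^y$, with $v\one\{\chi=x\}$ and $\beta_y$ in place of $v$.

To prove \eqref{eq:varcomp}, note that $\Var_t\tilde U^x\le\Var_t\tilde U$, since the local moves are independent and keep the labels. By \eqref{eq:stagevar}, it remains to show that any two filters $l,l'$ satisfy
\[
\big(v^l\one\{\chi^l=x\}-v^{l'}\one\{\chi^{l'}=x\}\big)^2\le C\Big((v^l-v^{l'})^2+\sum_y(\beta_y^l-\beta_y^{l'})^2\Big).
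\]
This is clear if their labels agree. Otherwise the left side is at most $d^4$, and the sum over $y$ is at least $(r^l)^2+(r^{l'})^2$. The inequality then follows from
\[
1\le|h(\chi^l)-h(\chi^{l'})|\le|v^l-v^{l'}|+d^2(r^l+r^{l'}).
\]

We turn to \eqref{eq:territory}. The local move preserves the mean of $Wv$ in each filter. By \eqref{eq:psi} and independence,
\begin{equation}\label{eq:t1}
\E_t\tilde\Gamma^x\ge\Gamma_t^x-d^2m\,\Var_t\tilde U.
\end{equation}
For the stages, we replace the label by a Lipschitz function of $v$. Let
\[
\phi(v)=h(x)\,(1-|v-h(x)|)_+.
\]
This function is $d^2$-Lipschitz, and $\phi(h(y))=h(y)\one\{y=x\}$. By \eqref{eq:basic}, every filter satisfies $|\phi(v)-v\one\{\chi=x\}|\le2d^4r$. Thus
\[
\big|\av{\psi(d\,W\phi(v))}-\Gamma^x\big|\le2d^5B,
\]
both before the first stage and after the last. By \eqref{eq:stagevar}, $\cV(d\,\phi(v))\le d^6\cV(v)$. Applying \eqref{eq:stagepsi} to $\beta=d\,\phi(v)$ at every stage, and using $\E_t\tilde B=\E_tB_{t+1}$, we obtain
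\[
\E_t\Gamma^x_{t+1}\ge\E_t\tilde\Gamma^x-d^6m\sum_{\text{stages}}\E_t\cV(v)-4d^5\,\E_tB_{t+1}.
\]
Together with \eqref{eq:split} and \eqref{eq:t1}, this proves \eqref{eq:territory}.
\end{proof}

\begin{remark}\label{rem:source}
The proof of \cite[Proposition 2.2]{H} applies a moment inequality for independent variables to the $M$ particles that a stage copies together, and so gains a factor $1/M$ with an absolute constant. Iterating the resulting inequality over all stages would give $\E[\oZ_n^2]\le\exp(C_{\kappa,\tau}\,n(S+1)/N)$. Theorem \ref{thm:lower}, with $p=\lambda/M$ and $m=M\to\infty$, shows that this is false. We do not contradict bounds whose constants depend on $\epsilon$ in \eqref{eq:mix}, such as those stated in \cite[Theorem 2.2]{H}, since $\epsilon$ grows with $M$ in our example.
\end{remark}

\subsection{Upper bounds}

We return to general models. In this subsection $C$ depends only on $\kappa$. We shall use the smoothness property of $\ell^\rho$ that underlies Nemirovski's inequality \cite[Section 2]{DGVW}: if $\rho\ge2$, $z\in\mathbb{R}^J$ and $X$ is a bounded, centred random vector, then
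\begin{equation}\label{eq:nem}
\E\|z+X\|_\rho^2\le\|z\|_\rho^2+(\rho-1)\,\E\|X\|_\rho^2.
\end{equation}

\begin{theorem}\label{thm:upper}
Under Assumption \ref{ass}, the following hold for all $m,M,n\ge1$.
\begin{itemize}
\item[(i)] Every rule, with any number of stages, satisfies
\[
\E[\oZ_n^2]\le\exp\big(Cn\log(2M)/M\big).
\]
\item[(ii)] Let $b\in\{1,\ldots,M\}$. Suppose that the rule executes stages only in iterations $b-1,2b-1,\ldots$, and that the ENF is at least $\tau$ at the end of these iterations. Then
\[
\E[\oZ_n^2]\le\exp\Big(\frac{Cn}\tau\Big(\frac1{mM}+\frac R{mb}\Big)\Big).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Fix $n$. For $t\le q\le n$, let $f_{t,q}=Z_tQ_{t,q}(1)/Z_q$. Since $\pi_t(f_{t,q})=1$, we have $1/\kappa\le f_{t,q}\le\kappa$.

A local move consists of two \emph{rounds} of $mM$ conditionally independent draws, one for moving and one for resampling. We reveal the draws one at a time. At the start of a round, replace the measure $\eta$ of each filter by $M^{-1}\sum_i\nu_i$, where $\nu_i$ is the conditional law of its $i$th new particle. A draw replaces one $\nu_i$ by a point mass. During iteration $t$, define for each filter and for $t<q\le n$
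\[
(w,F_q)=\begin{cases}\big(W/Z_t,\ w\,\eta(f_{t,q})\big)&\text{during the first round},\\[1mm]
\big(W/Z_{t+1},\ w\,\eta(K_{t+1}f_{t+1,q})\big)&\text{during the second round and the stages}.\end{cases}
\]
In the second line, $W$ includes the likelihood factor of iteration $t$. Passing from one iteration to the next leaves the remaining $F_q$ unchanged. So does passing from the first round to the second, because $g_tK_{t+1}f_{t+1,q}/Z_{t+1}=f_{t,q}/Z_t$. At all times $w/\kappa\le F_q\le\kappa w$. A draw changes each $F_q$ of one filter by a centred amount of size at most $\kappa w/M$.

Put $u=F_n$, $v=u/w$ and $U=\av u$. By the above and Lemma \ref{lem:stage}, $U$ is a martingale. It equals $1$ before the first draw and $\oZ_n$ at the end of iteration $n-1$.

(i) We show that the variance added by a stage is offset by a loss of diversity among the filters, and that local moves create diversity only slowly. Divide the iterations into consecutive windows of length $M$, the last possibly shorter. During iteration $t$, give each filter the vector $z=(F_q/u)_q$, where $q-1$ ranges from $t$ to the last iteration of the window. Let $\rho=2+\log M$, so that $\|\cdot\|_\infty\le\|\cdot\|_\rho\le e\|\cdot\|_\infty$ for vectors of this length. Define
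\[
D=\frac1{m^2}\sum_{k,l}u^ku^l\|z^k-z^l\|_\rho^2,\qquad\Phi=U^2+\kappa^2D.
\]
Before the first draw all filters have measure $\pi_0$, so $\Phi=1$.

Consider a stage in iteration $t$. By \eqref{eq:stagemean}, $\E[u'^kG(z'^k)]=\sum_l\alpha^{kl}u^lG(z^l)$ for bounded $G$. Distinct filters are drawn independently, and the diagonal terms of $D$ vanish. Since the columns of $\alpha$ sum to one,
\begin{align*}
\E D'&=\frac1{m^2}\sum_{k\ne k'}\sum_{l,l'}\alpha^{kl}\alpha^{k'l'}u^lu^{l'}\|z^l-z^{l'}\|_\rho^2\\
&=D-\frac1{m^2}\sum_{k,l,l'}\alpha^{kl}\alpha^{kl'}u^lu^{l'}\|z^l-z^{l'}\|_\rho^2.
\end{align*}
During the stages $F_{t+1}=w$, so $1/v$ is a coordinate of $z$. Hence
\[
w^lw^{l'}(v^l-v^{l'})^2=u^lu^{l'}v^lv^{l'}\big(1/v^l-1/v^{l'}\big)^2\le\kappa^2u^lu^{l'}\|z^l-z^{l'}\|_\rho^2.
\]
By \eqref{eq:stagevar}, $\Var\,U'\le\kappa^2(D-\E D')$. Thus $\E\Phi'\le\Phi$ at every stage.

Now consider a draw in filter $k$. Under the probability with density $u'^k/u^k$, the increment $z'^k-z^k$ is centred. Its coordinates satisfy
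\[
|z_q'^k-z_q^k|=\frac{|F_q'^k-F_q^k-z_q^k(u'^k-u^k)|}{u'^k}\le\frac{2\kappa^4}M.
\]
Applying \eqref{eq:nem} under this probability gives, for $l\ne k$,
\[
\E\big[u'^k\|z'^k-z^l\|_\rho^2\big]\le u^k\big(\|z^k-z^l\|_\rho^2+C\rho/M^2\big).
\]
The draw also has $\Var\,U'\le(\kappa w^k/(mM))^2$, and $w^k\le m\av w$. Therefore
\[
\E\Phi'-\Phi\le C\rho\,\av w\,w^k/(mM^2).
\]
The weights $w$ are constant during a round, and $\av w\le\kappa U$. Summing over its draws, we see that a round multiplies $\E\Phi$ by at most $1+C\rho/M$.

Passing to the next iteration within a window deletes a coordinate of $z$ and cannot increase $\Phi$. Starting a new window multiplies $\Phi$ by at most $1+e^2\kappa^6$, since always $D\le e^2\kappa^4U^2$. There are $2n$ rounds and at most $n/M$ changes of window. As $\oZ_n^2\le\Phi$ at the end, (i) follows.

(ii) Condition on the start of a block of $b$ iterations, at which $\av{u^2}\le\kappa^4U^2/\tau$. A round multiplies $\E(u^k)^2$ by at most $1+\kappa^4/M$. After the local moves of $b'\le b\le M$ iterations, the variance of each $u^k$ is therefore at most $Cb'/M$ times the square of its initial value. These moves are independent across filters, so they add at most $Cb'U^2/(\tau mM)$ to the second moment of $U$.

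At the end of these moves, $\E\av{w^2}\le CU^2/\tau$, where $U$ still denotes the initial value. By Lemma \ref{lem:stage}, each of the $R$ stages closing the block adds at most $CU^2/(\tau m)$. The lengths of the blocks sum to $n$, and at most $n/b$ of them contain stages. Multiplying the resulting bounds gives (ii).
\end{proof}

With $M=R=b=1$, part (ii) recovers the rate $O(1/(\tau N))$ of \cite{WLH} for $\alpha$SMC. In particular, controlling the effective sample size of individual particles retains this rate in our example. For filters, we obtain the following answer to our problem.

\begin{corollary}\label{cor:rate}
Let $\tau\in(0,1]$ and $\kappa\ge4\lceil600/\tau\rceil^4$, and let $\lambda$ and $c'$ be as in Theorem \ref{thm:lower}. For all powers of two $m\ge1/\lambda$ and all $M\ge1$, the rate \eqref{eq:rate} satisfies
\[
\frac{c'}{m+M}\le\Upsilon_{\kappa,\tau}(m,M)\le\frac C\tau\cdot\frac{\log(m+M)}{m+M}.
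\]
If AIRPF tests the ENF and executes stages only in iterations $M-1,2M-1,\ldots$, the corresponding rate is at most $C\log(m)/(\tau mM)$.
\end{corollary}

\begin{proof}
The lower bound is Theorem \ref{thm:lower}(a) with $p=\lambda/M$. For the upper bound, use Theorem \ref{thm:upper}(i) if $m\le M$, and Theorem \ref{thm:upper}(ii) with $b=1$ and $R=\log_2(m)$ if $m>M$. The last claim is the case $b=M$.
\end{proof}

For example, when $m=M$, a guarantee of bounded relative variance for $n$ observations over this class requires at least of order $n^2$ particles with AIRPF. Of order $n\log n$ particles suffice with the less frequent test.

\section{Comparison with independent and fully interacting filters}\label{sec:compare}

The amount of interaction in AIRPF lies between those of IBPF and BPF. We now show that its accuracy need not lie between theirs. Throughout this section the model is that of Section \ref{sec:model}, with $\lambda$ and $c$ from Theorem \ref{thm:lower}, and $C$ depends only on $\tau$.

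\subsection{Second moments of the marginal likelihood estimates}

\begin{proposition}\label{prop:compare}
Let $0<p\le\lambda/M$ and $n=jT$. A BPF with $N=mM$ particles satisfies $\E[\oZ_n^2]\le\exp(Cja/N)$. A BPF with $M$ particles, and IBPF with $m$ such filters, satisfy $\E[\oZ_n^2]\le\exp(Cjap)$.
\end{proposition}

\begin{proof}
Consider one period of a single filter with $M'$ particles, started with weight one. The martingale $U_t=W_t\eta_t(h_t)$ is constant in the silent phase. In each of the other $da+1$ iterations, \eqref{eq:localvar} gives $\Var_tU_{t+1}\le CU_t^2/M'$. Thus $\E U_t^2\le\exp(Ca/M')$ throughout the period. Taking $M'=N$ and iterating over the periods proves the first claim.

Now let $M'=M$, so that $\E U_t^2\le C$. Define the label, $r$ and $B_t$ as before, for this one filter. For $0\le f\le d^2$, the first term in the bracket in \eqref{eq:localvar} is at most $Cp$. The second is at most $C\,\E\eta^*(\X\setminus\{\chi\})\le C(r+p)$. Hence, for $t_0\le t\le t_1$,
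\begin{equation}\label{eq:single}
\Var_tU_{t+1}+\Var_tB_{t+1}\le CU_t(B_t+pU_t)/M.
\end{equation}
The conditional covariance of $U_{t+1}$ and $B_{t+1}$ has the same bound. With \eqref{eq:drift}, this gives
\[
\E[U_{t+1}B_{t+1}]\le(1+C/M)\,\E[U_tB_t]+Cp.
\]
By Lemma \ref{lem:silent}, $\E[U_{t_0}B_{t_0}]\le3pM$. Since $da+1\le2dM$, it follows that $\E[U_tB_t]\le CpM$ for the rest of the period. Summing \eqref{eq:single} gives $\E U_{T-1}^2\le1+Cap$, and we iterate over the periods. The IBPF estimate is an average of copies of this estimate, so its second moment is no larger.
\end{proof}

The contribution of one cycle to $\log\E[\oZ_n^2]$ is thus at least of order $1/m$ for AIRPF. It is at most of order $p$ for IBPF and at most of order $1/N$ for BPF. Here $p$ may be arbitrarily small.

\subsection{Acceptance rates in PMCMC}

Consider a PMCMC move that keeps the parameter fixed and proposes a new run of the filter, as in particle independent Metropolis--Hastings \cite{ADH}. With the exact likelihood this move would always be accepted. At stationarity the current estimate has the size-biased law of $\oZ_n$, so the acceptance rate is
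\[
\mathcal{A}=\E\min(\oZ_n,\oZ_n'),
\]
where $\oZ'_n$ is an independent copy of $\oZ_n$.

\begin{corollary}\label{cor:pmcmc}
Let $m\ge1/\lambda$, $M\ge1$, $p=\lambda/N$ and $n=jT$ with $j=\lceil m\sqrt M/a\rceil$. For every $\tau$-triggered rule, and in particular for AIRPF,
\[
\mathcal{A}\le\exp(-2c\sqrt M).
\]
For IBPF with the same $m$ and $M$, and for a BPF with $N$ particles,
\[
\mathcal{A}\ge1-CM^{-1/4}.
\]
\end{corollary}

\begin{proof}
Since $\min(z,z')\le\sqrt{zz'}$, we have $\mathcal{A}\le(\E\oZ_n^{1/2})^2$, and the first bound follows from \eqref{eq:lower}. For the second, unbiasedness gives
\[
\mathcal{A}=1-\tfrac12\E|\oZ_n-\oZ_n'|\ge1-\big(\Var(\oZ_n)/2\big)^{1/2}.
\]
As $jap\le ja/N\le2/\sqrt M$, Proposition \ref{prop:compare} gives $\Var(\oZ_n)\le C/\sqrt M$ for both algorithms.
\end{proof}

This does not conflict with the advantage of AIRPF over IBPF described in \cite[Section 3.1]{H}, where the model and $M$ are fixed and $m$ grows with $n$. It shows that the advantage cannot be made uniform over the models satisfying Assumption \ref{ass}, for any threshold $\tau$, once $\kappa\ge4\lceil600/\tau\rceil^4$.

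\end{document}
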